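# The Ties of Ordered Weighted ℓ₁ Regression Form a Uniform Rooted Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace clustering with the Ordered Weighted ℓ₁ (OWL) penalty relies on exact ties among regression coefficients. Existing theory explains these ties through a random geometric graph, which needs exponentially many points to be connected. We determine the law of the ties when that graph has no edges. For every smooth distribution on the sphere, including any noisy union of subspaces, the tied groups in a short range of ranks are distributed like the trees of a uniformly random rooted forest, up to an explicit finite-sample error. Given the number of groups, the geometry of the data cancels. For uniform points at a fixed sampling density we also find the largest group. It passes through sizes $\log N$, $N^{2/3+o(1)}$ and $\Theta(N)$ at an explicit threshold.

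## 1 Introduction

Oswal and Nowak [1] cluster points on a union of subspaces by regressing a few of them on the others with the OWL penalty. The penalty gives many points coefficients of equal magnitude, so one regression can discover a large part of a subspace. Their analysis joins two points when their distance is at most $\Delta$, the gap between consecutive weights. It yields a large tied group once this graph is connected, for which it asks for $N\gtrsim\Delta^{-d}$ points in dimension $d$.

When $N$ is proportional to $d$ and the weights are scaled as in their real-data experiments, the graph has no edges. We ask whether ties still occur, and which random structure then describes them.

The answer is a forest on the complete graph. Theorem 1 shows that a tied group of $j$ points has weight $j^{j-1}$, the number of rooted trees on $j$ vertices, for any smooth data distribution. Theorem 2 shows that the largest group has the double jump of the Erdős–Rényi graph. Both effects occur at $\Delta\asymp N^{-3/2}$, whereas the geometric argument needs $\Delta\gtrsim N^{-1/d}$.

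### 1.1 Relation to prior work

OWL is also called SLOPE [3] and contains OSCAR [2]. Close columns are tied by a theorem of [4]. The attainable patterns of ties are described in [5], and their recovery and fixed-dimensional limits are studied in [6, 7].

For i.i.d. Gaussian designs, [8, 9] find the limiting empirical distribution of the coefficients, and [10] studies its flat piece for two-level weights. Our equation (7) is the fixed-point equation of this theory at zero signal. Such limits do not by themselves separate exact ties from near ties, and they do not give the sizes of the groups.

For an orthogonal design, OSCAR reduces to a one-dimensional gas of gravitating sticky particles. With homogeneous initial data, the cluster statistics of that gas, its link to the additive coalescent, and its logarithmic subcritical clusters are known [11–14]. Lemma 6 is an inhomogeneous relative of those results. To our knowledge, neither the forest law for general designs nor the double jump for regression has appeared before.

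Several tools are borrowed. Lemma 1 is a Kac–Rice formula in the spirit of [15, 16]. Averaging determinants over permutations through irreducible exterior powers is an idea from [17, 18]. The dilation argument in Lemma 5 resembles one in [19].

### 1.2 OWL norm and its ties

Let $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$, and let $|\beta|_{[i]}$ be the $i$-th largest magnitude in $\beta$, with $|\beta|_{[N+1]}=0$. We study

$$\hat\beta=\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+\Omega(\beta),\qquad \Omega(\beta)=\sum_i w_i|\beta|_{[i]},\tag{1}$$

with the ramp weights $w_i=\lambda+\Delta(r-i+1)_+$ of [1], where $\lambda,\Delta>0$.

A *cluster* is a maximal set of indices sharing a nonzero magnitude. The *pattern* of $\beta$ records its signs, its clusters and their order. We write $s$ for the number of clusters, $\nu=y-X\hat\beta$ for the residual, and $W_k=w_1+\dots+w_k$.

### 1.3 Four-point example

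Suppose that four consecutive ranks on the ramp consist of exactly two clusters. Of the 48 rooted forests with two trees on four labelled vertices, 36 have sizes $3+1$ and 12 have sizes $2+2$. Theorem 1 says that, up to its error term, the two shapes have probabilities $3/4$ and $1/4$. The number of subspaces, their angles and the noise level do not change these values.

## 2 Theoretical results

We state the model and the main results, then derive them from lemmas proved in the Appendix.

### 2.1 Notation and model

Let $d\ge3$. A density with respect to the uniform probability measure on $\mathbb S^{d-1}$ is *$\Lambda$-smooth* if its logarithm is $\Lambda d$-Lipschitz for geodesic distance. The columns $x_i$ are i.i.d. with a $\Lambda$-smooth density $\psi$. The point $y$ is independent of them and has a $\Lambda$-smooth density $\psi_0$. There are two main examples.

* **Uniform model.** Here $\psi=\psi_0=1$. This is one subspace of the semi-random model in [1]. A regression there without false discoveries solves (1) on the subspace containing $y$.
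* **Noisy union of subspaces.** Each point is $v+\sigma g/\sqrt d$ normalized to unit length. Here $g$ is standard Gaussian in the ambient space $\mathbb R^d$, and $v$ is independent with any law on the unit ball. This model has $\Lambda=(1+\sigma)/\sigma^2$ (Appendix A), with no condition on affinities.

Theorem 1 holds for all $d$ and $N$. In asymptotic statements $d\to\infty$ and

$$N=\lfloor\rho d\rfloor,\qquad r=\lfloor\theta N\rfloor,\qquad \lambda=\frac{\lambda_0}{\sqrt d},\qquad \Delta=\frac{\Delta_0}{N\sqrt d},\tag{2}$$

with $\Lambda$, $\rho,\lambda_0,\Delta_0>0$ and $\theta\in(0,1]$ fixed. This matches the choices $\lambda\propto d^{-1/2}$, $r=N/4$ and $w_1\in\{2\lambda,4\lambda\}$ in [1]. Constants $c,C>0$ may depend on the fixed parameters.

### 2.2 Cluster statistics

The ranks $k+1,\dots,k+n$ form a *window* if they are a union of clusters. In that case let $I$ be the set of indices with these ranks, and let $\Pi$ be its partition into clusters. Put

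$$\beta^0=\frac{\hat\beta}{\sum_{i\le k}w_i|\hat\beta|_{[i]}},\qquad h=|\beta^0|_{[k]}-|\beta^0|_{[k+n+1]},\qquad T=\sum_{\operatorname{rank}(i)\le k}\operatorname{sign}(\hat\beta_i)\,x_i .$$

The *outside data* $\mathcal F$ consist of $I$, $\nu$, and $(x_i,\beta_i^0)$ for $i\notin I$. They determine $h$ and $T$.

We write $L_1\ge L_2$ for the two largest cluster sizes. The Borel law with parameter $\mu\in[0,1)$ is $B_\mu(j)=e^{-\mu j}(\mu j)^{j-1}/j!$ for $j\ge1$.

### 2.3 Main results

**Theorem 1 (forest law).** *Let $n\ge2$, $k+n\le r$ and $W_k\ge1$. Consider the event that ranks $k+1,\dots,k+n$ form a window and $\|T\|\le k/2$. On this event there are $\mathcal F$-measurable numbers $Z_1,\dots,Z_n\ge0$ with $Z_{m+1}\le\frac h{2\Delta}Z_m$ such that, for every partition $\Pi_0$ of $I$ into blocks of sizes $n_1,\dots,n_m$,*

$$e^{-\varepsilon}Z_m\prod_{a=1}^m n_a^{n_a-1}\ \le\ \mathbb P(\Pi=\Pi_0\mid\mathcal F)\ \le\ e^{\varepsilon}Z_m\prod_{a=1}^m n_a^{n_a-1}.\tag{3}$$

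*Here $\varepsilon=C_\Lambda\,dn\,\big(h+n\Delta\|T\|/W_k\big)$, and $C_\Lambda$ depends only on $\Lambda$.*

Thus, given the number $m$ of clusters, the law of $\Pi$ is within a factor $e^{\pm2\varepsilon}$ of the partition induced by a uniform forest of $m$ rooted trees on $I$. There are $\binom{n-1}{m-1}n^{n-m}$ such forests. The bound on $Z_{m+1}$ and monotone likelihood ratios therefore give

$$\mathbb P(m\ge j\mid\mathcal F)\le e^{2\varepsilon}\,\mathbb P\Big(1+\mathrm{Bin}\big(n-1,\tfrac{h}{h+2n\Delta}\big)\ge j\Big).\tag{4}$$

So a window with small $\varepsilon$ contains many ties once $h\lesssim n\Delta$, even if its points are far apart.

**Corollary 1.** *Assume (2) and $\mathbb E\langle x_1,x_2\rangle^2\to0$.*

*(a) Cut the ranks up to $r$ into consecutive cells of length $n$. Suppose cell $i$ contains $m_i$ whole clusters, of total size $n_i$, of which $K_{ij}$ have size $j$. Then for every $j$,*

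$$\lim_{n\to\infty}\limsup_{d\to\infty}\ \frac1N\,\mathbb E\sum_{i:\,m_i>0}\big|K_{ij}-m_iB_{1-m_i/n_i}(j)\big|=0 .$$

*(b) For every $p\in(0,\theta]$ there is $c>0$ such that, with probability tending to one, either $\|\hat\beta\|_0<pN$ or at least $cN$ points lie in clusters of size at least two.*

The correlation assumption holds for uniform points on any union of subspaces whose dimensions tend to infinity, with noise added as above. Meanwhile $\mathbb P(\|x_1\pm x_2\|\le\Delta)\le(C\Delta)^{d-1}$, so the geometric graph is empty with probability tending to one.

To describe the largest cluster, let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $p\in(0,1]$ and $R>0$ set

$$q(p)=\Phi^{-1}(1-p/2),\qquad \omega(p)=\lambda_0+\Delta_0(\theta-p)_+,\qquad f_R=Rq-\omega .\tag{5}$$

Let $\hat f_R$ be the $L^2(0,1)$ projection of $f_R$ onto nonincreasing functions, and put

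$$\mathcal E(R)=\int_0^1(\hat f_R)_+^2,\qquad \mathcal D(R)=\frac1R\int_0^1(\hat f_R)_+\,q .\tag{6}$$

By Lemma 5 there is a unique $R_*>0$ solving

$$\sqrt{R^2-\rho\,\mathcal E(R)}=1-\rho\,\mathcal D(R).\tag{7}$$

Write $f=f_{R_*}$ and $\mu(p)=2\Delta_0\varphi(q(p))/R_*$. The function $\mu$ is strictly increasing. We have $f'=R_*q'(1-\mu)$ on $(0,\theta)$ and $f'=R_*q'<0$ on $(\theta,1)$. This leaves two shapes.

* If $\mu(\theta)\le1$, then $\hat f=f$ is strictly decreasing. We set $p_-=p_+=\theta$.
* If $\mu(\theta)>1$, then $f$ falls, rises up to $\theta$, and falls afterwards. So $\hat f$ is constant on one interval $[p_-,p_+]\ni\theta$, and elsewhere it equals $f$ and is strictly decreasing. Moreover $\mu(p_-)<1$, and $\int_0^p(\hat f-f)>0$ for $p_-<p<p_+$. If $\theta<1$, then $p_+>\theta$.

Let $\ell=\hat f(\theta)$ and $U=\{p\notin[p_-,p_+]:f(p)>0\}$. Since $\hat f(1)\le f(1)<0$, a positive $\ell$ forces $p_+<1$. Integration by parts, using $(2\varphi\circ q)'=q$, gives

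$$\mathcal D(R_*)=\int_U\big(1-\mu(p)\mathbf 1_{p<\theta}\big)\,\mathrm dp.\tag{8}$$

**Theorem 2 (double jump).** *In the uniform model under (2), the following hold with probability tending to one.*

1. *If $\mu(\theta)<1$ or $\ell<0$, then $c\log N\le L_1\le C\log N$.*
2. *If $\mu(\theta)=1$ and $\ell>0$, then $N^{2/3}(\log N)^{-2}\le L_1\le CN^{2/3}(\log N)^{4/3}$.*
3. *If $\mu(\theta)>1$ and $\ell>0$, then $L_1=(p_+-p_-)N+o(N)$, this cluster contains rank $r$, and $c\log N\le L_2\le C\log N$.*

*For all parameters, the cluster of largest magnitude has size $O(\log N)$, and the ramp contains $N\int_{U\cap(0,\theta)}(1-\mu)+o(N)$ clusters.*

In particular, the number of clusters described by Corollary 1(a) is of order $N$ in the uniform model.

### 2.4 Choice of hyper-parameters

* **Ramp length.** OSCAR has $\theta=1$ and hence $\ell<0$. Under (2) it never produces a giant cluster in the uniform model. A giant requires the ramp to end early, and it forms around rank $r$. The cluster of largest magnitude, which [1] analyzes for dense sampling, stays logarithmic.
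* **Ramp slope.** All three regimes occur at every density $\rho$. Choose $\theta<\theta'<\min(1,1/\rho)$, set $\lambda_0/R=q(\theta')$, and choose any value of $\Delta_0/R$. These ratios determine $\mathcal D$ and $\mathcal E/R^2$, and (8) and (14) give $\mathcal E/R^2<\mathcal D\le\theta'$. Hence (7) can be solved for $R$. The ratio $\Delta_0/R$ sets $\mu(\theta)$, and $\ell>0$ for all $\mu(\theta)$ up to some value above 1.

### 2.5 Proof of Theorem 1

Fix a pattern $\pi$ with $1\le s\le d$ clusters and magnitudes $b_1>\dots>b_s>0$. We use the following notation.

* $\tilde X$ is the $d\times s$ matrix of signed cluster sums, and $\det_\pi(X)=\det(\tilde X^\top\tilde X)$.
* $P_\pi$ is the subdifferential of $\Omega$ at vectors of pattern $\pi$. On it, $\mathrm dz$ is Lebesgue measure in the coordinates left after deleting one from each cluster.
* Writing $\beta=\alpha\beta^0$, normalized as in Section 2.2, gives $\mathrm db=\alpha^{s-1}\mathrm d\alpha\,\mathrm db^0$.
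* We write $\nu=Ru$ with $\|u\|=1$, $z=X^\top\nu$, $t=z/R$, and $x_i=t_iu+\sqrt{1-t_i^2}\,\xi_i$.
* $\mathrm d\xi_i$ is the uniform law on the unit sphere of $u^\perp$, and $\mathsf p_R$ is the density of $\langle x,\nu\rangle$ for uniform $x$.

For $R<1$ and $\langle V,\nu\rangle>0$, let $\alpha>0$ solve $\|\nu+\alpha V\|=1$. With $y=\nu+\alpha V$, define

$$\Psi_s(V)=\frac{\psi_0(y)\,\alpha^s}{1-\langle\nu,y\rangle}.$$

**Lemma 1.** *Almost surely (1) has a unique solution, with $s\le d$. On the event that its pattern is $\pi$, the law of $(\nu,\beta^0,z,\xi)$ is*

$$\frac{1}{|\mathbb S^{d-1}|}\,\Psi_s(X\beta^0)\,{\det}_\pi(X)\prod_{i=1}^N\big[\mathsf p_R(z_i)\psi(x_i)\,\mathrm d\xi_i\big]\,\mathrm dz\,\mathrm db^0\,\mathrm d\nu,\qquad z\in P_\pi,\quad 0<R<1.\tag{9}$$

Now fix $\mathcal F$, with $s_0$ clusters outside the window. Absorb the signs of the window coefficients into their columns. Summing over these signs replaces $\psi$ by $\bar\psi(x)=\psi(x)+\psi(-x)$, whose logarithm is also $\Lambda d$-Lipschitz. For a partition $\Pi_0$ into $m$ blocks, put

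$$J_{\Pi_0}(z_I,\beta^0_I)=\int\Psi_{s_0+m}(X\beta^0)\,{\det}_\pi(X)\prod_{i\in I}\mathsf p_R(z_i)\bar\psi(x_i)\,\mathrm d\xi_i ,$$

where the determinant uses $\Pi_0$ and the outside clusters. This formula makes sense for arbitrary $z_i\in[w_{k+n},w_{k+1}]$ and $\beta_i^0\in[b_+-h,b_+]$, where $b_+=|\beta^0|_{[k]}$.

**Lemma 2.** *Throughout this range, $J_{\Pi_0}$ is within a factor $e^{\pm\varepsilon}$ of its value $J^*_{\Pi_0}$ at $z_i\equiv w_{k+1}$, $\beta^0_i\equiv b_+$.*

**Lemma 3.** *Let $G\succeq0$ be $n\times n$ with $\operatorname{tr}G\le n$. There are numbers $\tau_m(G)\ge0$ with $\tau_{m+1}\le2\tau_m$ and the following property. If $E$ is the $n\times m$ indicator matrix of a partition with sizes $n_a$, then the average of $\det(E^\top GE)$ over all permutations of the rows of $E$ is $\tau_m(G)\prod_an_a$.*

Let $G$ be the Gram matrix of the window columns after projecting out the outside cluster sums. Then $\det_\pi(X)$ is $\det(E^\top GE)$ times an $\mathcal F$-measurable factor. In $J^*_{\Pi_0}$, every other factor is symmetric in $(\xi_i)_{i\in I}$. Lemma 3 therefore gives $J^*_{\Pi_0}=J_m\prod_an_a$, where $J_m$ depends on $\Pi_0$ only through $m$. We have $\Psi_{s+1}=\alpha\Psi_s$, and $\alpha\le1/4$ by (12) below. Hence $J_{m+1}\le J_m/2$.

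It remains to integrate (9) over the window variables. The $m$ magnitudes contribute volume $h^m$ after summing over the orders of the blocks. By Appendix A, the coordinates of $z$ in block $a$ contribute volume $n_a^{n_a-2}\Delta^{n_a-1}$. The constraints outside the window do not depend on $\Pi_0$. So the conditional probability of $\Pi_0$ is a common constant times

$$e^{\pm\varepsilon}\,h^m\Delta^{n-m}J_m\prod_an_a^{n_a-1}.$$

This proves (3), with $Z_m$ proportional to $h^m\Delta^{n-m}J_m$. ∎

### 2.6 Proof of Theorem 2

We compare (1) with a denoising problem. For $g\sim N(0,I_N)$ let

$$\gamma_R=\operatorname{prox}_\Omega(Rg/\sqrt d),\qquad \zeta=\frac{\log d}{\sqrt d}.$$

The following lemmas concern the uniform model under (2).

**Lemma 4.** *There are $R_0>0$ and an event $\mathcal G$ with $\mathbb P(\mathcal G)\to1$, on which $R_0\le\|\nu\|\le1$, such that for every set $\mathcal A$ of patterns and every Borel set $\mathcal R\subset[R_0,1]$,*

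$$\mathbb P\big(\mathcal G,\ \operatorname{patt}\hat\beta\in\mathcal A,\ \|\nu\|\in\mathcal R\big)\le d^{C}\int_{\mathcal R}\mathbb E\Big[\mathbf 1\{\operatorname{patt}\gamma_R\in\mathcal A,\ \|\gamma_R\|<R\}\,e^{-\frac d2(\kappa-1+s/d)^2}\Big]\mathrm dR.\tag{10}$$

*On the right, $\kappa=\sqrt{R^2-\|\gamma_R\|^2}$ and $s$ is the number of clusters of $\gamma_R$.*

An event is *overwhelming* if it fails with probability $O(d^{-A})$ for every $A$.

**Lemma 5.** *For each $R\in[R_0,1]$, with overwhelming probability and uniform constants,*

$$\|\gamma_R\|^2=\rho\,\mathcal E(R)+O(\zeta),\qquad s(\gamma_R)/d=\rho\,\mathcal D(R)+O(\zeta).\tag{11}$$

*Equation (7) has a unique positive solution, and $\|\nu\|=R_*+O(\zeta)$ with probability tending to one.*

**Lemma 6.** *Fix $A$. Uniformly for $R=R_*+O(\zeta)$, the clusters of $\gamma_R$ satisfy the conclusions of Theorem 2 with probability $1-O(d^{-A})$, with constants depending on $A$.*

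By Lemma 5 we may restrict $\|\nu\|$ to an interval $R_*\pm C\zeta$. Apply (10) on this interval, with $\mathcal A$ the set of patterns violating a conclusion of Theorem 2. Lemma 6, with $A$ larger than the exponent in (10), makes the right side tend to zero. ∎

## 3 Conclusion

OWL ties points that are far apart, and the local law of these ties is universal. The weight $j^{j-1}$ has two sources. The volume of a permutohedron supplies $j^{j-2}$, and exchangeability of the data supplies the remaining factor $j$.

Theorem 1 needs a density, so it does not cover noiseless data on several subspaces when false discoveries occur. Theorem 2 is proved only for the uniform model. It leaves open the logarithmic factors at criticality and the boundary case $\mu(\theta)\ge1$, $\ell=0$.

# Appendix

## A Properties of OWL and of the model

**Optimality.** A vector $\beta$ of pattern $\pi$ solves (1) exactly when $X^\top(y-X\beta)\in P_\pi$. Then $\langle\nu,X\beta\rangle=\Omega(\beta)$, so $\|\nu\|\le1$ and $\|X\beta\|\le1$.

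The polytope $P_\pi$ is a product [5]. Up to signs, the factor for a cluster is the convex hull of all permutations of the weights at its ranks. The factor for the zero set is the convex hull of all signed permutations of the remaining weights. For $j$ weights in arithmetic progression with gap $\Delta$, a cluster's factor has $\mathrm dz$-volume $j^{j-2}\Delta^{j-1}$ [20].

**Denoising.** Put $F_i=R|g|_{[i]}-\sqrt d\,w_i$, and let $\hat F$ be its nonincreasing least-squares fit. Then $|\gamma_R|_{[i]}=(\hat F_i)_+/\sqrt d$ [3]. A *block* $[j,l]$ is a maximal interval on which $\hat F$ is constant. There $\hat F$ equals the mean of $F$, and $F_j\le\hat F_j=\hat F_l\le F_l$. In particular, $F_i<F_{i+1}$ forces $i$ and $i+1$ into one block.

**Smoothness of the noisy model.** Given $v$, the density at $x$ is proportional to

$$\int_0^\infty\varrho^{d-1}e^{-d(\varrho^2-2\varrho\langle v,x\rangle)/2\sigma^2}\,\mathrm d\varrho .$$

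Its logarithmic derivative in $\langle v,x\rangle$ is $d\,\mathbb E\varrho/\sigma^2$, where the mean is taken under the normalized integrand. Integration by parts gives $\mathbb E\varrho^2=\sigma^2+\langle v,x\rangle\mathbb E\varrho$, so $\mathbb E\varrho\le1+\sigma$. Mixing over $v$ preserves the Lipschitz bound.

## B Proof of Lemma 1

For uniqueness we may take uniform columns, by absolute continuity. For each pattern the cluster sums are independent, rotation invariant and almost surely nonzero. So any $d$ or fewer of them are linearly independent.

Optimality requires $\tilde X^\top\nu=\tilde w$, where $\tilde w_a>0$ is the sum of the weights of cluster $a$. If $s>d$, the first $d$ equations determine $\nu$ and the next fails almost surely. Hence every solution has $s\le d$ and $\tilde X$ of full column rank. The fit $X\hat\beta$ is unique, so there is at most one solution per pattern. The solution set is finite and convex, and is therefore a point.

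Fix such an $X$. The responses with pattern $\pi$ are the vectors $y=\nu+\tilde Xb$ with $X^\top\nu\in P_\pi$ and $b$ ordered and positive. The residual moves in the affine space $\{\tilde X^\top\nu=\tilde w\}$, whose directions are orthogonal to the columns of $\tilde X$. Thus

$$\mathrm dy={\det}_\pi(X)^{1/2}\,\mathcal H^{d-s}(\mathrm d\nu)\,\mathrm db={\det}_\pi(X)\,\delta(\tilde X^\top\nu-\tilde w)\,\mathrm d\nu\,\mathrm db .$$

Let $V=X\beta^0$. On the unit sphere, $\partial_\alpha\|\nu+\alpha V\|=\langle V,y\rangle=(1-\langle\nu,y\rangle)/\alpha$. Passing to surface measure therefore replaces $\alpha^{s-1}\mathrm d\alpha$ by $\alpha^s/(1-\langle\nu,y\rangle)$.

Multiply by the densities of $y$ and $X$. The map $(X,\nu)\mapsto\tilde X^\top\nu$ is a submersion in $\nu$. It is also a submersion in $X$ unless some $x_i$ is parallel to $\nu$, and since $d\ge3$ those configurations have lower dimension in its level set. The coarea formula now lets us integrate the $\delta$ factor in $X$ instead of in $\nu$. Solving for one $z_i$ in each cluster has unit Jacobian and gives (9). ∎

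## C Proof of Lemma 2

If $s=s_0+m>d$, both integrals vanish. Assume $s\le d$. Constants in this proof depend only on $\Lambda$.

**A variance bound.** Let $\xi\in\mathbb S^{d-2}$ have a density whose logarithm is $Cd$-Lipschitz. We claim that $\operatorname{Var}\langle e,\xi\rangle\ge c/d^2$ for every unit vector $e$.

Let $\phi$ be the angle between $\xi$ and $e$. The density is at most $e^{\pi Cd}$, and the uniform measure of $\{\sin\phi\le c_0\}$ is at most $(C'c_0)^{d-2}$. So this event has probability at most $1/2$ for a small constant $c_0$. On its complement the density of $\phi$ has an $O(d)$-Lipschitz logarithm, and is therefore $O(d)$. The density of $\cos\phi$ is also $O(d)$ there, which proves the claim.

**The factor $\Psi_s$.** Throughout the stated range, $V=X\beta^0$ satisfies $\langle V,\nu\rangle\ge1$. Indeed, the top $k$ ranks contribute 1 and every other term is nonnegative. On this half-space,

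$$\alpha\le\alpha\langle V,\nu\rangle=\langle y,\nu\rangle-R^2\le R(1-R),\qquad \langle y,V\rangle\ge1,\qquad\|\alpha V\|\le1.\tag{12}$$

Differentiating $\|\nu+\alpha V\|=1$ gives $\mathrm d\log\alpha=-\langle y,\mathrm dV\rangle/\langle y,V\rangle$. Hence

$$|\mathrm d\log\alpha|\le\|\mathrm dV\|,\qquad\|\mathrm dy\|\le2\|\mathrm dV\|,\qquad|\mathrm d\langle\nu,y\rangle|\le2(1-R)\|\mathrm dV\| .$$

Since $1-\langle\nu,y\rangle\ge1-R$, the function $\log\Psi_s$ is $Cd$-Lipschitz on the half-space.

**Moving one point.** Put $\eta=W_k/\|T\|$. Since $\langle T,\nu\rangle=W_k$, we have $\eta\le R$. For $i\in I$,

$$0<t_i\le\frac{W_k}{kR}\le\frac{\|T\|}k\le\frac12,\qquad b_+\le\frac1{W_k}\le1 .$$

Change one pair $(z_i,\beta_i^0)$ to $(w_{k+1},b_+)$, keeping all the $\xi$ variables fixed. Then $x_i$ moves by at most $2n\Delta/R$, and $V$ moves by at most $h+2n\Delta/R$. As $\mathsf p_R(z_i)\propto(1-t_i^2)^{(d-3)/2}$, the factors other than the determinant change by at most $\exp\{\pm Cd(h+n\Delta/\eta)\}$.

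The determinant is $\operatorname{dist}^2(x_i+v,S)$ times a factor independent of $x_i$. Here $v$ is the sum of the other columns in the cluster of $i$, and $S$ is the span of the other $s-1$ cluster sums. Choose a unit vector $e\perp S$. Since $T\in S$, the projection of $e$ onto $u^\perp$ has length at least $\langle T,u\rangle/\|T\|=\eta/R$.

Fix the other $\xi_j$, and give $\xi_i$ the density proportional to $\Psi_s\bar\psi(x_i)$ before the move. Its logarithm is $Cd$-Lipschitz. For both the old and the new position of $x_i$, the variance bound gives

$$\big(\mathbb E\operatorname{dist}^2(x_i+v,S)\big)^{1/2}\ge\big(\operatorname{Var}\langle e,x_i\rangle\big)^{1/2}\ge\frac{c\,\eta}{Rd}.$$

The two values of the left side differ by at most $2n\Delta/R$. Their ratio is therefore within $\exp\{\pm Cdn\Delta/\eta\}$. Repeating this for the $n$ points proves the lemma. ∎

## D Proof of Lemma 3

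Put $g_0=\mathbf 1^\top G\mathbf 1/n$. If $g_0=0$, all the determinants vanish and we take $\tau_m=0$. Otherwise let $G'\succeq0$ be the Schur complement of $g_0$, acting on $\mathbf 1^\perp$. It satisfies $\operatorname{tr}G'\le n$.

The column space of $E$ is $\mathbb R\mathbf 1\oplus H$, with $H\subset\mathbf 1^\perp$ of dimension $m-1$. Let $\omega_H$ be the exterior product of an orthonormal basis of $H$. Since $\det(E^\top E)=\prod_an_a$,

$$\det(E^\top GE)=g_0\,\big\langle\omega_H,(\wedge^{m-1}G')\,\omega_H\big\rangle\prod_an_a .$$

The symmetric group acts irreducibly on $\wedge^{m-1}(\mathbf 1^\perp)$ [21, Proposition 3.12]. By Schur's lemma, the average of $\omega_H\omega_H^\top$ is the identity divided by $\binom{n-1}{m-1}$. The claim therefore holds with

$$\tau_m=g_0\,e_{m-1}(G')\Big/\binom{n-1}{m-1},$$

where $e_j$ is the elementary symmetric polynomial of the eigenvalues. Newton's inequalities give $\tau_{m+1}\le\tau_m\operatorname{tr}G'/(n-1)\le2\tau_m$. ∎

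## E Proof of Corollary 1

We may assume $\hat\beta\ne0$. Fix $n$, $p_0>0$ and $M$, and consider the cells beginning after rank $p_0N$.

Define $h$ for each cell by the formula of Section 2.2. A window inside a cell has no larger $h$. If the first cell begins at rank $k_0+1$, telescoping gives

$$\sum_{\text{cells}}h\le 2/W_{k_0}\le CN\Delta/p_0 .$$

So all but $CN/(p_0Mn)$ of these cells are *good*, meaning $h\le Mn\Delta$.

Next, $\mathbb E\|X\|^4/N^2\le1/N+\mathbb E\langle x_1,x_2\rangle^2\to0$. With probability tending to one, $\|T\|\le\sqrt N\|X\|=o(N)$ for all windows. Theorem 1 then applies to every window of length at least two in a good cell, with $\varepsilon=o(1)$.

**(a)** Consider a uniform forest of $m$ rooted trees on $n'\le n$ vertices. Its tree sizes, in random order, are i.i.d. $B_{1-m/n'}$ variables conditioned to sum to $n'$ [22]. The conditioning event has probability

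$$\frac m{n'}\,\mathbb P\big(\mathrm{Poisson}(n'-m)=n'-m\big)\ge cn^{-3/2}.$$

By Hoeffding's inequality, the number of trees of size $j$ differs from $mB_{1-m/n'}(j)$ by more than $n^{2/3}$ with probability at most $Cn^{3/2}e^{-2n^{1/3}}$. A cell has at most $n^2$ possible windows and contributes at most $n$ to the sum. The limsup in (a) is therefore at most

$$p_0+\frac C{p_0M}+n^{-1/3}+Cn^{7/2}e^{-2n^{1/3}}.$$

Let $n\to\infty$, then $M\to\infty$, then $p_0\to0$.

**(b)** Take $p_0=p/2$. Choose $M$, independent of $n$, so that at least half the cells between ranks $pN/2$ and $pN$ are good. Put $c_1=1/(M+2)$.

By (4) and a union bound over windows, the probability that a given cell is good and contains at least $(1-c_1)n$ clusters is at most $Cn^2e^{-cn}+o(1)$. Apply Markov's inequality. Outside an event of probability $Cn^2e^{-cn}+o(1)$, at least a quarter of the cells contain fewer than $(1-c_1)n$ singleton clusters. If $\|\hat\beta\|_0\ge pN$, this gives at least $c_1pN/9$ tied points. Let $n\to\infty$. ∎

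## F Proof of Lemma 4

**Step 1: the event $\mathcal G$.** With probability tending to one,

* $\|X\|\le C$;
* $\|X^\top y\|_\infty\le C\sqrt{\log d/d}$;
* $\|Xb\|\ge\|b\|/2$ for every $b$ with at most $cd$ nonzero entries.

These follow from the standard Gaussian bounds [23] after normalizing the columns.

We have $\lambda\|\hat\beta\|_1\le\Omega(\hat\beta)\le\|\nu\|\le1$. The part of $\hat\beta$ outside its $cd$ largest entries thus has norm $O(1)$. Since $\|X\hat\beta\|\le1$, the first and third bounds give $\|\hat\beta\|\le C$.

For fixed $M$, the law of large numbers gives

$$\big\|(|X^\top y|-M/\sqrt d)_+\big\|^2\to\rho\,\mathbb E(|g_1|-M)_+^2$$

in probability. Since $\|X^\top\nu\|_\infty\le w_1=O(d^{-1/2})$, we obtain $\|X^\top X\hat\beta\|\ge c$, and so $\|X\hat\beta\|\ge c$. For large $M$ the same limit gives

$$1-\|\nu\|\le\langle X^\top y,\hat\beta\rangle\le M\|\nu\|/\lambda_0+1/2 .$$

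Hence $\|\nu\|\ge R_0$. Let $\mathcal G$ be the event that all these bounds hold.

**Step 2: a determinant estimate.** Fix a pattern $\pi$ with cluster sizes $n_a$. Fix also $u$, a vector $t$ with $\|t\|_\infty\le C/\sqrt d$, and $\beta$ with $\|\beta\|\le C$. Write $X=ut^\top+X_\perp$ and $\tau=\sqrt{1+\|\beta\|^2}$. Let $\mathcal K$ be the event

$$\|X_\perp\|\le C,\qquad\|X_\perp^\top X_\perp\beta\|_\infty\le C\sqrt{\log d/d}.$$

We claim that

$$\mathbb E_\xi\Big[\mathbf 1_{\mathcal K}\,{\det}_\pi(X)\,e^{-d\|X_\perp\beta\|^2/2}\Big]\le d^C\,\tau^{1-d}\,\frac{d!}{(d-s)!\,d^s}\prod_an_a.\tag{13}$$

We randomize the column lengths to make $X_\perp$ Gaussian. Let $\chi_i$ be independent chi variables with $d-1$ degrees of freedom. Let $\mathbb E'$ denote expectation over them, conditioned on $|\chi_i-\mathbb E\chi_i|\le2\sqrt{\log d}$ for all $i$. Each condition fails with probability at most $2d^{-2}$. So the conditioning event has probability at least $1/2$, and $\bar\chi=\mathbb E'\chi_i$ satisfies $\bar\chi^2=d+O(1)$.

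Under $\mathbb E'$ the variables $\epsilon_i=\chi_i/\bar\chi-1$ are independent and centered. They are bounded by $C\sqrt{\log d/d}$ and sub-Gaussian with variance proxy $C/d$. Set $X'_\perp=X_\perp\operatorname{diag}(1+\epsilon_i)$ and $X'=ut^\top+X'_\perp$.

The clusters are disjoint. The exterior product of the cluster sums of $X$ is therefore the $\mathbb E'$-mean of that of $X'$. Its squared norm is $\det_\pi(X)$, so Cauchy–Schwarz gives

$${\det}_\pi(X)\le\mathbb E'\big[{\det}_\pi(X')e^{-d\|X'_\perp\beta\|^2/2}\big]\ \mathbb E'\big[e^{d\|X'_\perp\beta\|^2/2}\big].$$

On $\mathcal K$,

$$\|X'_\perp\beta\|^2\le\|X_\perp\beta\|^2+2\sum_i\epsilon_i\beta_i(X_\perp^\top X_\perp\beta)_i+C\frac{\log d}d .$$

By sub-Gaussianity, the second expectation is at most $d^Ce^{d\|X_\perp\beta\|^2/2}$. In the first we remove the conditioning, at the cost of a factor 2, and average over $\xi$.

Now $X'_\perp$ has $d-1$ independent rows with law $N(0,\Sigma)$, where $\Sigma$ is diagonal with entries $(1+O(1/d))/d$. The exponential weight has mean $(1+d\beta^\top\Sigma\beta)^{-(d-1)/2}\le C\tau^{1-d}$. Tilting by it keeps the rows independent and centered Gaussian, and decreases their covariance.

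Apply Cauchy–Binet, separating the minors that omit the row in direction $u$ from those that contain it. With $(x)_j$ the falling factorial, the tilted mean of $\det_\pi(X')/\prod_an_a$ is at most

$$C\Big[\frac{(d-1)_s}{d^s}+\|t\|^2\frac{(d-1)_{s-1}}{d^{s-1}}\Big]\le C'\frac{d!}{(d-s)!\,d^s}.$$

This proves (13).

**Step 3: change of variables.** On $\mathcal G$ we have $1-\langle\nu,y\rangle\ge\|X\hat\beta\|^2\ge c$. For $\alpha\le\alpha'\le\alpha(1+1/d)$ we have $\|\nu+\alpha'V\|\le1+1/d$. Hence

$$\Psi_s(V)\le Cd\int_\alpha^{\alpha(1+1/d)}\alpha'^{\,s-1}e^{d(1-\|\nu+\alpha'V\|^2)/2}\,\mathrm d\alpha'.$$

In this range $\beta=\alpha'\beta^0$ has $\|\beta\|\le C$. The event $\mathcal K$ also holds, because $X_\perp^\top X_\perp\hat\beta=X^\top y-\langle u,y\rangle t$ and $\|t\|_\infty\le w_1/R_0$.

Let $\phi_R$ be the density of $N(0,R^2I_N/d)$. Then $\prod_i\mathsf p_R(z_i)\le e^{3\|t\|^2/2}\phi_R(z)\le C\phi_R(z)$. Also $\|\nu+X\beta\|^2=Y^2+\|X_\perp\beta\|^2$, where $Y=R+\langle z,\beta\rangle/R$. By (9) and (13), the contribution of $\pi$ to the left side of (10) is at most

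$$d^C\int_{\mathcal R}\mathrm dR\iint_{\|\beta\|\le C}\kappa^{d-1}\,e^{d(1-Y^2)/2}\,\frac{d!}{(d-s)!\,d^s}\,\phi_R(z)\prod_an_a\ \mathrm db\,\mathrm dz,\qquad\kappa=\frac R\tau .$$

Substitute $v=\kappa\beta+z$. Then $\operatorname{prox}_\Omega(v)=\kappa\beta$ has pattern $\pi$, and $\kappa^2=R^2-\|\operatorname{prox}_\Omega(v)\|^2$. The substitution is injective. The radial map $b\mapsto\kappa b$ has Jacobian $\kappa^s\tau^{-2}$, so

$$\mathrm dv=\kappa^s\tau^{-2}\prod_an_a\ \mathrm db\,\mathrm dz .$$

Expanding $\|v\|^2$ gives

$$e^{d(1-Y^2)/2}\phi_R(z)=\phi_R(v)\exp\Big\{d(1-\kappa)-\frac d2(Y-1/\tau)^2\Big\}.$$

The integrand with respect to $\phi_R(v)\,\mathrm dv$ is therefore at most

$$\frac{\tau^2}\kappa\cdot\frac{d!\,e^d}{d^d}\cdot e^{-d\kappa}\frac{(d\kappa)^{d-s}}{(d-s)!}.$$

The first factor is bounded and the second is $O(\sqrt d)$. The third is a Poisson probability whose mean and argument are both at most $d$. It is at most $e^{-d(\kappa-1+s/d)^2/2}$. Summing over $\pi\in\mathcal A$ proves (10). ∎

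## G Proof of Lemma 5

**The estimates (11).** Let $Q(p)=|g|_{[\lceil Np\rceil]}$. The norm $\|Q-q\|_{L^2}$ is at most the quadratic Wasserstein distance between the empirical law of $g$ and $N(0,1)$. The expected square of that distance is $O(\log\log N/N)$ [24]. Since $\|Q-q\|_{L^2}$ is $N^{-1/2}$-Lipschitz in $g$, it is $O(\zeta)$ with overwhelming probability.

Projection is a contraction, so the step function of $\hat F$ is within $O(\zeta)$ of $\hat f_R$ in $L^2$. With $v=Rg/\sqrt d$, this gives

$$\|\gamma_R\|^2=\rho\,\mathcal E(R)+O(\zeta),\qquad\langle\gamma_R,v\rangle=\rho R^2\mathcal D(R)+O(\zeta).$$

For real $x$, the map $v\mapsto v+(e^x-1)\operatorname{prox}_\Omega(v)$ is a piecewise affine bijection with Jacobian $e^{xs}$. Hence

$$\mathbb E\exp\Big\{xs-\frac d{R^2}\Big[(e^x-1)\langle\gamma_R,v\rangle+\tfrac12(e^x-1)^2\|\gamma_R\|^2\Big]\Big\}=1 .$$

Take $x=\pm\zeta$ and apply Markov's inequality at level $e^{\log^2d}$. This gives $s/d=\langle\gamma_R,v\rangle/R^2+O(\zeta)$ with overwhelming probability, and (11) follows.

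**Uniqueness.** The function $(\hat f_R)_+$ is the projection of $Rq-\omega$ onto the convex cone of nonnegative nonincreasing functions. So $\sqrt{\mathcal E}$ is convex, $\mathcal E'=2R\mathcal D$ is continuous, and

$$R^2\mathcal D=\mathcal E+\int_0^1(\hat f_R)_+\,\omega>\mathcal E.\tag{14}$$

By (14), the two sides of (7) cannot both vanish. Every solution thus lies in the interval $\{R:R>\sqrt{\rho\mathcal E(R)}\}$. There $H(R)=\sqrt{R^2-\rho\mathcal E(R)}$ is concave, because $\sqrt{R^2-x^2}$ is jointly concave and decreasing in $x\ge0$. As $H'=R(1-\rho\mathcal D)/H$, equation (7) says that $H'(R)=R$. This has at most one solution.

**Existence and rate.** By (10) and (11), with probability tending to one the value $R=\|\nu\|$ admits a number $\kappa\ge0$ with

$$\kappa^2=R^2-\rho\,\mathcal E(R)+O(\zeta),\qquad\kappa=1-\rho\,\mathcal D(R)+O(\zeta).$$

Every limit point of such values solves (7). So $R_*$ exists and these values converge to it. Since $H(R_*)>0$, they satisfy $H'(R)-R=O(\zeta)$. Concavity gives $|R-R_*|\le|H'(R)-R|$. ∎

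## H Proof of Lemma 6

Write $|g|_{[i]}=q(\Gamma_i/\Gamma_{N+1})$, where $\Gamma_i=e_1+\dots+e_i$ and the $e_i$ are independent standard exponentials. We work on the overwhelming event that $\|Q-q\|_{L^2}=O(\zeta)$ and

$$|\Gamma_l-\Gamma_j-(l-j)|\le\sqrt{l-j}\,\log^2N\qquad(0\le j<l\le N+1).\tag{15}$$

**Macroscopic blocks.** The step functions of $F$ and $\hat F$ converge in $L^2$ to $f$ and $\hat f$. Since $\hat F$ is monotone and $\hat f$ is continuous, the second convergence is uniform on compact subsets of $(0,1)$.

At the right end $l$ of any block, $\sum_{i\le l}(\hat F_i-F_i)=0$. But $\int_0^p(\hat f-f)>0$ on $(p_-,p_+)$. Hence, if $p_-<p_+$, one block covers $[p_-N,p_+N]$ up to $o(N)$ ranks, and its value tends to $\ell$. Elsewhere $\hat f$ is strictly decreasing. So this block extends no further, up to $o(N)$, and all other blocks have length $o(N)$.

The sequence $F$ is strictly decreasing after rank $r$, so blocks beginning there are singletons. The number of positive ones is $N|U\cap(\theta,1)|+o(N)$. Subtracting this from the total given by (8) and (11) yields the number of clusters in the ramp.

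**Logarithmic upper bounds.** Fix $p^\circ<1$ with $\mu(p^\circ)<\mu'<1$. A block $[j,l]$ with $l\le p^\circ N$ satisfies $F_j\le F_l$. Since $R_*|q'|=\Delta_0/\mu$ is decreasing, this implies

$$\Gamma_l-\Gamma_j\le\mu'(l-j)$$

for large $d$. That event has probability at most $e^{-c(l-j)}$. By a union bound, all such blocks have length at most $C\log N$ with probability $1-O(d^{-A})$. We choose $p^\circ$ as follows.

* If $\ell<0$, take $p^\circ<p_-$ with $\hat f(p^\circ)<0$.
* If $\ell\ge0$ and $\mu(\theta)<1$, take $p^\circ$ slightly above $\theta$.
* In case 3, take $p^\circ$ slightly above $p_-$.

In each case, every positive block other than the giant either ends before $p^\circ N$ or begins after $r$. A small $p^\circ$ handles the first block for all parameters.

**Logarithmic lower bounds.** Choose $p_0$ with $2p_0<p_-$ and $f(2p_0)>0$. There is $c_0>0$ such that $e_{i+1}<c_0$ implies $F_i<F_{i+1}$ for $p_0N\le i\le2p_0N$.

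Split these ranks into runs of length $c\log N$. For small $c$, each run has all its $e_i<c_0$ with probability at least $N^{-1/2}$, independently of the others. With overwhelming probability some run does. It then lies in one positive block, which is not the giant.

**Critical upper bound.** Let $\mu(\theta)=1$ and $\ell>0$, so that $\theta<1$. For $j<l$ with $j/N$ and $l/N$ in a compact subset of $(0,1)$, smoothness of $q$, the bound (15) and $R=R_*+O(\zeta)$ give

$$F_j-F_l=f(j/N)-f(l/N)+O\big(\sqrt{l-j}\,\log^2N/N\big).$$

Blocks ending before $\theta N/2$ are logarithmic. Every other block of length at least two lies in $[\theta N/3,\ \theta N+o(N)]$. On the corresponding range $-f'(p)\ge c|p-\theta|$, because $\mu$ has derivative $\Delta_0q/R_*$, which is bounded away from zero there. So $F_j\le F_l$ implies

$$c\,(l-j)^2/N^2\le C\sqrt{l-j}\,\log^2N/N .$$

Hence $l-j\le CN^{2/3}(\log N)^{4/3}$.

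**Critical lower bound.** Put $n=\lceil N^{2/3}/\log^2N\rceil$. Take $\lceil\log^2N\rceil$ disjoint runs of $5n+1$ consecutive ranks, all below $r$ and within $CN^{2/3}$ of it. Since $R_*|q'(\theta)|=\Delta_0$, these ranks satisfy

$$\frac N{\Delta_0}(F_{i+1}-F_i)=1-\big(1+O(N^{-1/3})\big)e_{i+1}.$$

On each run, $NF/\Delta_0$ therefore equals a constant plus the centered walk with steps $1-e_i$, up to an error $O(nN^{-1/3})=o(\sqrt n)$.

Consider the event that the minimum of this walk over offsets $[3n,5n]$ exceeds its maximum over offsets $[0,2n]$ by at least $\sqrt n$. By Donsker's theorem its probability is bounded below. The walks are independent, so with overwhelming probability the event occurs in some run.

In that run, suppose the blocks containing offsets $n$ and $4n$ both had length at most $n$. They would lie in $[0,2n]$ and $[3n,5n]$. The later block would then have the larger mean, contradicting the monotonicity of $\hat F$. So one of them is longer than $n$. Its value tends to $\ell>0$, so it is a cluster. ∎
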